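# Limits of the General Qualifying Condition in Fast-Lipschitz Optimization: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general qualifying condition of Jakobsson, Fischione and Weeraddana certifies that the fixed point of the constraints solves an optimization problem. It has infinitely many levels $k=1,2,\dots,\infty$, and it compares the constraint gradient with a ratio $q\le1$ determined by the objective. This paper studies how much one level can improve on all the others, in the worst case over all dimensions. For fixed $q<1/2$, the improvement is $(1+o(1))\,q\,(q/(1-q))^{k-1}$ as $k\to\infty$. At $q=1/2$ it is at least $1/4$ for every finite $k\ge2$. For $q>1/2$ it grows at least exponentially, so every sufficiently high level certifies linear programs that no other level certifies for any objective. Rescaling variables and constraints does not remove the need for high levels. Finally, the condition is undecidable for box-constrained problems with a linear objective, quadratic constraints and a bounded number of variables, although the property it certifies is decidable.

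## I. Introduction

A Fast-Lipschitz problem maximizes an objective $f_0$ under constraints $x\le f(x)$, and its optimum is the solution of $x=f(x)$. The framework was introduced by Fischione [2] and has its roots in fixed point methods for radio power control [3], [4]. It is useful when one can recognize, from the gradients alone, that a problem has this property.

The general qualifying condition (GQC) of [1] was designed for this purpose. At level $k$, it asks that the $k$th power of $A=\nabla f(x)$ be non-negative, and that $\|A+\dots+A^{k-1}\|_\infty$ be smaller than a ratio of partial derivatives of the objective. The earlier conditions of [2] are special cases of the levels $1$, $2$ and $\infty$, and the concrete examples in [1] use only these levels. This leaves two questions. How much do the other levels add? Can the search over $k$ be stopped? We are not aware of earlier answers to either.

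The closest related work concerns the sign requirement alone. Matrices with a non-negative power are studied in [5]. For one rational matrix, the set $\{k:A^k\ge0\}$ is computable [6], and its non-emptiness can be tested in polynomial time [7]. These results do not involve the norm requirement. Our last result also borrows two ideas from the verification of linear dynamical systems: reduction from Hilbert's tenth problem, as in [8], and embedding of a signed recurrence in a non-negative matrix, as in [9].

We make three contributions.

1. We find the exact asymptotic gain of level $k$ for each ratio below $1/2$, and prove that the gain stops vanishing precisely at $1/2$.
2. We show that coordinate-wise changes of variables and positive multiples of the constraints cannot reduce the GQC to finitely many levels.
3. We show that no algorithm decides the GQC for quadratic constraints on a box.

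Section II recalls the condition. Sections III, IV and V establish the three results in this order. Section VI gives a numerical example, and Section VII lists open questions.

## II. Preliminaries

### A. Notation

As in [1], $[\nabla f]_{ij}=\partial f_j/\partial x_i$, and inequalities are element-wise. We write $\|A\|=\max_i\sum_j|A_{ij}|$, and $\rho(A)$ for the spectral radius. The matrix $|A|$ has entries $|A_{ij}|$, the vector of ones is $\mathbf 1$, and $\mathbb N$ contains $0$. When $\rho(A)<1$, put
$$S_k(A)=\sum_{l=1}^{k-1}A^l,\qquad S_\infty(A)=(I-A)^{-1}-I .$$
For finite $k$,
$$(I-A)\bigl(I+S_k(A)\bigr)=I-A^k. \tag{1}$$

### B. The general qualifying condition

Consider the problem
$$\max f_0(x)\quad\text{s.t.}\quad x\le f(x), \tag{2}$$
where $f$ maps a box $\mathcal D$ into itself and $\mathcal D$ contains all candidates for optimality. The problem is *Fast-Lipschitz* if $f$ has a unique fixed point in $\mathcal D$ and this point is the unique optimum. The *ratio* of the objective is
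$$\mathfrak q(x)=\min_j\frac{\min_i[\nabla f_0(x)]_{ij}}{\max_i[\nabla f_0(x)]_{ij}}\le1 .$$

**Definition 1.** *Level* $k\in\{1,2,\dots,\infty\}$ *holds at* $x$ if, with $A=\nabla f(x)$:

- (a) $\nabla f_0(x)\ge0$ and has no zero row;
- (b) $A$ has norm less than one, in a matrix norm that does not depend on $x$;
- (c) $A^k\ge0$, unless $k=\infty$;
- (d) $\|S_k(A)\|<\mathfrak q(x)$, unless $k=1$.

The GQC holds at $x$ if some level holds there. By [1, Theorem 7], a feasible problem that fulfills the GQC throughout $\mathcal D$ is Fast-Lipschitz.

**Remark 2.** Every matrix with $\rho(|A|)<1$ is the constraint gradient of a linear program
$$\max c^Tx\quad\text{s.t.}\quad x\le A^Tx \tag{3}$$
that fulfills (b). The box $[-w,w]$ with $w=(I-|A|^T)^{-1}\mathbf 1$ is invariant. If some level holds, then $\lambda=(I-A)^{-1}c>0$ by [1, Lemma 15]. The identity $c^Tx=\lambda^T(x-A^Tx)$ then shows that $0$ is the unique optimum.

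## III. The gain of a level

### A. Main result

For $\rho(A)<1$, let $R_k(A)=\|S_k(A)\|$ if (c) holds, and $R_k(A)=+\infty$ otherwise. Given (a), (b) and a positive ratio, level $k$ holds exactly when the ratio exceeds $R_k(A)$.

**Definition 3.** For $2\le k<\infty$ and $0<q<1$, the *gain* of level $k$ is
$$\Gamma_k(q)=\sup\Bigl\{\inf_{j\ne k}R_j(A)-q\ :\ \rho(A)<1,\ R_k(A)\le q\Bigr\}.$$
The supremum is over real square matrices of all sizes, and the infimum includes $j=\infty$.

Thus $\Gamma_k(q)$ measures how far the required ratio can rise above $q$ if level $k$ is removed from the GQC. Put $\theta=q/(1-q)$ and
$$G_k(q)=\sum_{i=0}^{k-2}\binom{k-2+i}{i}q^{k+i}.$$

**Theorem 4.** *Let $2\le k<\infty$ and $0<q<1$.*

1. *$\Gamma_k(q)\ge G_k(q)$, and a linear program (3) with $2k+1$ variables witnesses this bound.*
2. *If $\eta=k\theta^{k-1}\le1/8$, then $\Gamma_k(q)\le q\,\theta^{k-1}e^{8\eta}$.*

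*Consequently,*
$$
\begin{aligned}
\Gamma_k(q)&=(1+o(1))\,q\,\theta^{k-1} &&\text{for fixed } q<1/2,\ k\to\infty,\\
\Gamma_k(q)&\ge 1/4 &&\text{for } q=1/2,\\
\Gamma_k(q)&\ge (2q)^{2k-2}/(8k) &&\text{for } q>1/2 .
\end{aligned}
$$

The proof has three steps. Lemma 5 constructs the extremal matrices. Lemma 6 uses the sign condition (c) to bound the spectrum of $A$. Lemma 7 turns the spectral bound into a norm bound that is independent of the dimension.

### B. The extremal matrices

We prescribe $S_k$ to be a multiple of a shift and solve for the matrix. The shift is short enough that one change of sign makes the $k$th power non-negative.

**Lemma 5.** *There is a strictly upper triangular matrix $F$ of order $2k-1$ such that*
$$F^k\ge0,\qquad\|S_k(F)\|=q,\qquad\|S_\infty(F)\|=q+G_k(q).$$
*The last norm is attained in the first row.*

*Proof.* Let $Z$ be the upper shift matrix of order $2k-1$. Define
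$$X=qZ,\qquad Y=-X(I-X)^{-1},\qquad C=Y+Y^k(I-X)^{-1}.$$
These are polynomials in $X$ without constant term, and $X^{2k-1}=0$. In the binomial expansion of $C^k$, every term other than $Y^k$ is divisible by $X^{2k-1}$. Hence $C^k=Y^k$.

Since $I-Y=(I-X)^{-1}$, we get
$$I-C=(I-C^k)(I-X)^{-1}.$$
Comparison with (1) gives $S_k(C)=-X$, which has norm $q$. Since $Y^{2k}=0$, we also get $(I-C)^{-1}=(I-X)(I+Y^k)$. Therefore
$$S_\infty(C)=-X+(-1)^kX^k(I-X)^{1-k}=-qZ+(-1)^k\sum_{i=0}^{k-2}\binom{k-2+i}{i}q^{k+i}Z^{k+i}.$$
The largest absolute row sum is the first one, and it equals $q+G_k(q)$.

It remains to correct the signs. The matrix $(-1)^kC^k=X^k(I-X)^{-k}$ is non-negative. Its non-zero entries $(i,j)$ have $j-i\ge k$, so $i\le k-1<j$. Let $J$ be diagonal, with its first $k-1$ entries equal to $1$ and the others equal to $(-1)^k$. Then $F=JCJ$ satisfies $F^k=(-1)^kC^k\ge0$. Conjugation by $J$ preserves all absolute row sums. ∎

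### C. The upper bound

**Lemma 6.** *If $\rho(A)<1$ and $R_k(A)\le q$, then $\rho(A)\le\theta$.*

*Proof.* Write $\rho=\rho(A)$. By the Perron–Frobenius theorem, $\rho^k$ is an eigenvalue of $A^k\ge0$. Hence $A$ has an eigenvalue $\mu$ with $\mu^k=\rho^k$.

The number $\beta=\mu+\dots+\mu^{k-1}$ is an eigenvalue of $S_k(A)$, so $|\beta|\le q$. Moreover, $\mu=1-(1-\rho^k)/(1+\beta)$. Thus $\mu$ lies in the disc whose diameter is the real interval
$$\Bigl[\,1-\frac{1-\rho^k}{1-q},\ \ 1-\frac{1-\rho^k}{1+q}\,\Bigr].$$
The largest modulus on this disc is attained at an endpoint, and the left endpoint is at least $-\theta$. Since $|\mu|=\rho$, either $\rho\le\theta$ or $\rho$ is at most the right endpoint. The second case gives $1+\rho+\dots+\rho^{k-1}\le1+q$, so $\rho\le q\le\theta$. ∎

**Lemma 7.** *If $\rho(A)<1$, $R_k(A)\le q$ and $\eta=k\theta^{k-1}\le1/8$, then*
$$\|A\|\le\theta+4\theta^k\qquad\text{and}\qquad\|S_\infty(A)-S_k(A)\|\le q\,\theta^{k-1}e^{8\eta}.$$

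*Proof.* The assumption on $\eta$ forces $\theta<1$, so $q<1/2$. Put $B=S_k(A)$ and $a=\theta(1+4\theta^{k-1})$. Then $(a/\theta)^k\le e^{4\eta}<2$, and hence
$$a^k\le2\theta^k,\qquad ka^{k-1}\le1/4 .$$

Consider the map
$$\Psi(W)=(B+W^k)(I+B)^{-1}$$
on the closed ball $\|W\|\le a$ in the algebra of polynomials in $B$. It maps this ball into itself, because $(q+a^k)/(1-q)\le\theta+4\theta^k$. Its Lipschitz constant there is at most $ka^{k-1}/(1-q)\le1/2$. So it has a fixed point $W$ with $\|W\|\le a$.

We show that $A=W$. By (1), $A(I+B)=B+A^k$, and $W$ satisfies the same equation. All three matrices are polynomials in $A$, so subtraction gives
$$(A-W)(I+B-T)=0,\qquad T=\sum_{i=0}^{k-1}A^iW^{k-1-i}.$$
These matrices can be triangularized simultaneously. We have $\rho(W)\le a$, and $\rho(A)\le a$ by Lemma 6. Therefore
$$\rho(B-T)\le q+ka^{k-1}<1 .$$
It follows that $I+B-T$ is invertible, so $A=W$ and $\|A\|\le a$.

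Using (1) again,
$$S_\infty(A)-B=A^k(I-A)^{-1}=A^{k-1}(B+A^k)(I-A^k)^{-1}.$$
Since $a^k\le\eta$ and $a^k/q\le4\theta^{k-1}\le2\eta$, the norm of this matrix is at most
$$a^{k-1}\frac{q+a^k}{1-a^k}\le q\,\theta^{k-1}e^{4\eta}\,\frac{1+2\eta}{1-\eta}\le q\,\theta^{k-1}e^{8\eta}.\qquad∎$$

### D. Proof of Theorem 4

Let $O$ be $q/3$ times the plane rotation by $2\pi/k$. A plane rotation is non-negative only if it is the identity, so $O^j\ge0$ exactly when $k$ divides $j$. Also,
$$\|S_k(O)\|\le\sqrt2\sum_{l\ge1}(q/3)^l<q .$$

Take $A=\operatorname{diag}(F,O)$, with $F$ from Lemma 5. Then $\rho(|A|)<1$ and $R_k(A)=q$. If $j$ is finite and not divisible by $k$, then $R_j(A)=+\infty$. For $j=2k,3k,\dots,\infty$, we have $S_j(F)=S_\infty(F)$, so $R_j(A)\ge q+G_k(q)$. This proves part 1. Part 2 follows from Lemma 7 by choosing $j=\infty$ in Definition 3.

For the three consequences, toss a coin that shows heads with probability $q$. The probability of exactly $i$ heads before the $(k-1)$th tail is $\binom{k-2+i}{i}q^i(1-q)^{k-1}$. Summing over $i\le k-2$ gives
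$$G_k(q)=q\,\theta^{k-1}\Pr\bigl[\operatorname{Bin}(2k-3,q)\le k-2\bigr].$$

For $q<1/2$, this probability tends to one and $\eta$ tends to zero, so the two bounds match. For $q=1/2$, the probability is $1/2$ by symmetry. For $q>1/2$, we keep only the last term of $G_k(q)$ and use $\binom{2k-4}{k-2}\ge4^{k-2}/(2k-3)$. ∎

### E. Consequences for checking the condition

**Corollary 8.**

1. *Fix $0<q<1/2$. For $0<\epsilon<1$ there is $K=O(1+\log(1/\epsilon))$, independent of the problem and its dimension, with the following property. If $\mathfrak q(x)\le q$ and a level $k\ge K$ holds at $x$ with slack at least $\epsilon$ in (d), then level $\infty$ holds at $x$.*
2. *Fix $1/2<q<1$. For every sufficiently large $k$ there are linear constraints that fulfill level $k$ for every increasing linear objective of ratio above $q$, and fulfill no other level for any objective.*

*Proof.* For part 1, choose $K$ so that $k\theta^{k-1}\le1/8$ and $3q\theta^{k-1}<\epsilon$ for all $k\ge K$, and apply Lemma 7. For part 2, $q+G_k(q)>1$ for large $k$, whereas every ratio is at most one. ∎

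## IV. Rescaled problems

The GQC depends on how a problem is written, and [1, Remarks 2 and 8] point to rewriting the constraints. We now show that rescaling cannot replace the high levels.

Let $g(x)=x-A^Tx$ in problem (3). A *rescaled form* of (3) is obtained by substituting $x_i=\varphi_i(\xi_i)$ and writing the $i$th constraint as
$$\xi_i\le\xi_i-\gamma_i(\xi)\,g_i(\varphi(\xi)).$$
Here all functions are differentiable, $\varphi_i(0)=0$, $\varphi_i'>0$ and $\gamma_i>0$.

**Proposition 9.** *For every finite $k\ge2$ and every $q_0\in(0,1]$, there is a linear program (3) with $3k-1$ variables and ratio $q_0$ that fulfills level $k$, while no rescaled form fulfills any of the levels $1,\dots,k-1,\infty$ at the optimum.*

*Proof.* By continuity, we can choose $0<q<q_0$ with $q+G_k(q)\ge q_0$. Let $V$ be $q/3$ times the upper shift of order $k$, with the sign of $V_{12}$ reversed. Then $V^k=0$ and $\|S_k(V)\|\le q/2$. Take $A=\operatorname{diag}(F,V)$ and $c=(q_0,1,\dots,1)^T$. Level $k$ holds by Lemma 5.

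At the optimum $\xi=0$, a rescaled form has the gradients
$$A'=I-\Delta(I-A)E,\qquad c'=\Delta c,$$
where $\Delta$ and $E$ are positive diagonal matrices. The second block of $A'$ is upper bidiagonal, with the same signs on the superdiagonal as $V$. For $1\le j<k$, the entry $(1,j+1)$ of its $j$th power is the product of the first $j$ superdiagonal entries. This product is negative, so level $j$ fails.

Suppose that level $\infty$ holds. Then (d) gives $|S_\infty(A')|\,c'<c'$. With $M'=(I-A')^{-1}$, the first row implies
$$\sum_{j\ne1}|M'_{1j}|\,c'_j<M'_{11}c'_1 .$$
Since $M'=E^{-1}(I-A)^{-1}\Delta^{-1}$, the scalings cancel in this inequality. By Lemma 5 it becomes $q+G_k(q)<q_0$, a contradiction. ∎

## V. Undecidability of the condition

Corollary 8 bounds the search over $k$ when the ratio is small and a slack is prescribed. Without a prescribed slack, the search cannot be replaced by any algorithm.

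The requirement that the GQC hold on $\mathcal D$ has two readings. We say that it holds *pointwise* if the level may depend on $x$, and *uniformly* if one level serves all $x$. In this section $x\in\mathcal D$ is an explicit constraint, as in [1, Section VI-A].

**Theorem 10.** *Fix a rational $q\in(0,1]$. There is an $n$ such that the following holds for problems with at most $n$ variables, rational data, a linear objective of ratio $q$, quadratic $f$ and a box constraint. It holds even among problems known to be Fast-Lipschitz and to fulfill (a) and (b).*

1. *No algorithm distinguishes problems where the GQC holds pointwise from problems where $\inf_kR_k(\nabla f(x))>q$ at some point $x$.*
2. *It is undecidable whether the GQC holds uniformly. When it does, the least level is not bounded by any computable function of the data.*

By contrast, being Fast-Lipschitz is a first-order statement over the reals for these problems, and so is each individual level apart from (b). These statements are decidable by Tarski's theorem [11].

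We first build problems whose levels follow the signs of a given sequence, and then choose the sequence.

### A. Problems with prescribed levels

Let $p$ range over a unit cube. Call a sequence *recurrent* if it has the form $u_l(p)=b(p)^TM(p)^lh(p)$, $l\in\mathbb N$, where all entries are polynomials with rational coefficients.

Recurrent sequences are closed under sums, products and interleaving, by direct sums, Kronecker products and block-cyclic matrices, respectively. They include polynomials in $(l,p)$, rational geometric sequences, and the Chebyshev polynomials $T_l$ evaluated at a polynomial in $p$. Throughout, $\varepsilon=q/20$.

**Lemma 11.** *Let $u_l$ be recurrent, with entries of degree at most $d\ge1$. One can compute an affine matrix $N(p)$ with non-negative coefficients, and constant vectors $b\ge0$ and $h$, such that:*

- *$\mathbf 1^TN(\mathbf 1)\mathbf 1$, $\|b\|_1$ and $\|h\|_1$ are at most $\varepsilon$;*
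- *$v_j(p)=b^TN(p)^jh$ is a positive multiple of $u_l(p)$ when $j=d(l+2)$, and is negative for all other $j$.*

*Proof.* View $u_l$ as the total weight of the walks with $l+2$ arcs from a start vertex to an end vertex, with arc weights given by $b(p)$, $M(p)$ and $h(p)$. Replace each arc by one path of length $d$ per monomial, where each new arc carries a constant or a multiple of one variable. This gives an affine representation, with constant end vectors, of the sequence that equals $u_l$ at $j=d(l+2)$ and zero elsewhere. Add the eventually periodic sequence that is $0$ at these indices and $-1$ elsewhere.

Split the resulting data $(\hat N,\hat b,\hat h)$ according to the signs of their coefficients, and put
$$N=\begin{bmatrix}\hat N_+&\hat N_-\\ \hat N_-&\hat N_+\end{bmatrix},\qquad b=\begin{bmatrix}\hat b_+\\ \hat b_-\end{bmatrix},\qquad h=\begin{bmatrix}\hat h\\-\hat h\end{bmatrix}.$$
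This leaves the sequence unchanged. Finally, multiply $N$, $b$ and $h$ by small positive rationals. ∎

**Lemma 12.** *Let $N,b,h$ be as in Lemma 11. Let $\delta(p)\le1$ and $\tau(p)\le\varepsilon$ be affine with non-negative rational coefficients. There is a Fast-Lipschitz problem of the type in Theorem 10, with $p$ among its variables, that fulfills (a) and (b). At every point, its gradient $A$ has these properties:*

- *$A\ge0$ if and only if $\delta=0$;*
- *$R_\infty(A)=q(1+\tau)$;*
- *for each $j\in\mathbb N$ there is $\omega_j<q$ with*
$$R_{j+2}(A)=\max\bigl\{q-\delta v_j,\ \ q(1+\tau)(1-\varepsilon^{j+1}),\ \ \omega_j\bigr\}. \tag{4}$$

*Proof.* The variables are $p$, a vector $y$, and scalars $s,s',w,w_+,w_-$. The box is $[0,1/4]$ for $s$ and $s'$, and $[0,1]$ for the others. The objective has coefficient $q$ for $s$ and $1$ for all other variables.

Write $h=h_+-h_-$ for the split into positive and negative parts. Put
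$$e(p)=h_-+N(p)(\mathbf 1+h),\qquad\beta=\varepsilon+b^T(\mathbf 1+h).$$
Then $e$ has non-negative coefficients, $\|e\|_1\le3\varepsilon$ and $\varepsilon\le\beta\le3\varepsilon$. Define
$$
\begin{aligned}
f_p&=\mathbf 1,\qquad f_s=f_{s'}=1/4,\\
f_y&=N(p)^Ty+\delta s\,b,\\
f_w&=\varepsilon w+(1-\varepsilon)q(1+\tau)s',\\
f_{w_+}&=h_+^Ty+qs+\beta\delta(1-s),\\
f_{w_-}&=e(p)^Ty+\varepsilon\delta(1-s).
\end{aligned}
$$
This map is quadratic and sends the box into itself.

*Signs.* The only entry of $A$ that can be negative is $A_{s,w_-}=-\varepsilon\delta$. Column $s$ and row $w_-$ vanish, so this entry contributes to no higher power. Thus $A^k\ge0$ for all $k\ge2$.

*Contraction.* The absolute row sums of $A$ are at most $8\varepsilon$ for $p$, $5\varepsilon$ for $y$, and $\varepsilon$ for $w$. They vanish for $w_\pm$ and are less than $2$ for $s$ and $s'$. Columns $s$ and $s'$ vanish, so a fixed diagonal similarity halves those two rows and leaves the others unchanged. This gives (b).

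*Partial sums.* In every $S_k(A)$, the rows other than $s$ and $s'$ have absolute sum at most $8\varepsilon/(1-8\varepsilon)<q$. Row $s'$ of $S_{j+2}(A)$ has sum $q(1+\tau)(1-\varepsilon^{j+1})$.

Let $\Sigma_j=I+\dots+N^{j-1}$, with $\Sigma_0=0$. The entries of row $s$ in the columns $y$, $w_+$ and $w_-$ are
$$\delta b^T(I+\Sigma_jN),\qquad q-\beta\delta+\delta b^T\Sigma_jh_+,\qquad\delta(b^T\Sigma_je-\varepsilon).$$
The first two are non-negative. The third is non-positive, because $b^T\Sigma_je\le3\varepsilon^2/(1-\varepsilon)<\varepsilon$. Since $N\mathbf 1+h_+-e=(I-N)h$, the absolute row sum is
$$q+\delta\bigl(b^T\mathbf 1-\beta+\varepsilon+b^T(I-N^j)h\bigr)=q-\delta v_j .$$
This proves (4). Letting $j\to\infty$ gives the value of $R_\infty(A)$.

*Optimality.* By (b) and [1, Lemma 10], $f$ is a contraction. Let $z$ collect all variables except $w_\pm$. The map $f_z$ depends only on $z$ and is non-decreasing. Iterating $z\le f_z(z)$ shows that every feasible $z$ is at most its fixed point value $z^\star$.

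The sum $f_{w_+}+f_{w_-}$ is also non-decreasing in $z$, since $q>\beta+\varepsilon$. Hence $w_++w_-\le w_+^\star+w_-^\star$ at every feasible point. The fixed point is therefore optimal. Any other optimum must have $z=z^\star$ and both constraints on $w_\pm$ active, so the optimum is unique. ∎

### B. Proof of Theorem 10

By the Davis–Putnam–Robinson–Matiyasevich theorem [10], there is an integer polynomial $U$ for which it is undecidable, given $n_0\in\mathbb N$, whether $Q=U(n_0,\cdot)^2$ has a zero in $\mathbb N^r$. We include an unused variable, so that one zero yields infinitely many.

Let $\Pi:\mathbb N^r\to\mathbb N$ be the iterated Cantor pairing. It is a polynomial bijection with $m_i\le\Pi(m)$. Let $g\ge1$ bound the degrees of $Q$ and $\Pi$. Compute an integer $H\ge1$ such that, for all $\nu\ge1$,
$$\|\nabla Q\|_1\le H\nu^g\quad\text{and}\quad\|\nabla\Pi\|_1\le H\nu^g\qquad\text{on }[0,4\nu]^r. \tag{5}$$
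In both reductions, $n_0$ affects only numerical coefficients. The number of variables is therefore bounded independently of $n_0$.

**Part 1.** Take $p=(t,\sigma,\alpha)\in[0,1]^{r+2}$. For a constant $\Lambda\in(0,1)$, define the tests
$$
\begin{aligned}
u_{l,0}&=t^g\bigl(Q(\alpha/t)-\tfrac12\bigr),\\
u_{l,i}&=(\alpha_i-lt)\bigl((l+1)t-\alpha_i\bigr)-\frac{t^{g+2}}{8H},\qquad1\le i\le r,\\
u_{l,r+1}&=\sigma(2-lt)-\Lambda^{l+1}.
\end{aligned}
$$
Each test is a polynomial in $p$. Interleave them, placing $u_{l,i}$ at index $(r+2)l+i$. The result is recurrent, with a degree bound $d$ that does not depend on $\Lambda$. Put $L=d(r+2)$ and $\Lambda=\varepsilon^L$, and apply Lemmas 11 and 12 with $\delta=t$ and $\tau=\Lambda^2\sigma$.

The test $u_{l,i}$ corresponds to an index $j<L(l+2)$. If $\sigma\le\Lambda^l$, then $\tau\le\varepsilon^{j+1}$, and the second term of (4) is less than $q$. Hence
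$$t>0,\quad\sigma\le\Lambda^l,\quad u_{l,i}>0\quad\Longrightarrow\quad\text{some level holds at the point.} \tag{6}$$

*Suppose that $Q$ has no zero.* If $t=0$, level 1 holds. Otherwise put $\nu=1/t$ and $a=\alpha/t$.

If $\sigma>\Lambda^{\lfloor\nu\rfloor}$, choose $l<\lfloor\nu\rfloor$ with $\Lambda^{l+1}<\sigma\le\Lambda^l$. Then $u_{l,r+1}>0$, and (6) applies.

If $\sigma\le\Lambda^{\lfloor\nu\rfloor}$, it suffices to find a positive test with $l\le\nu$. Assume there is none. Then $Q(a)\le1/2$. The test $u_{l,i}$ with $l=\lfloor a_i\rfloor$ places $a_i$ within $t^g/(4H)$ of some $m_i\in\mathbb N$. By (5), $Q(m)\le3/4$, so $Q(m)=0$, a contradiction. The GQC therefore holds pointwise.

*Suppose that $Q(m)=0$.* Take
$$\nu=1+\max_im_i,\qquad t=1/\nu,\qquad\alpha=tm,\qquad\sigma=\Lambda^{2\nu+1}/3 .$$
All tests are strictly negative. For the last test, this follows by considering $l<2\nu$ and $l\ge2\nu$ separately. Thus $R_1=+\infty$, and (4) gives $R_k>q$ for every finite $k\ge2$. Since $R_k\to R_\infty=q(1+\tau)>q$, we conclude that $\inf_kR_k>q$.

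**Part 2.** For an integer $l>l_0=768H$, consider the following system in $\zeta_0,\dots,\zeta_r\in[0,1]$ and $\nu,a_1,\dots,a_r\in[0,l]$:
$$
\begin{gathered}
\nu^{g+3}=l,\qquad T_l(1-2\zeta_i^2)=1\quad(0\le i\le r),\qquad3\le l\zeta_0\le4,\\
\zeta_i=a_i\zeta_0,\quad a_i\le2\nu\quad(1\le i\le r),\qquad|\Pi(a)-\nu|\le\tfrac23,\qquad Q(a)\ge\tfrac12 .
\end{gathered}\tag{7}
$$

Since $T_l(1-2\zeta^2)=\cos(2l\arcsin\zeta)$, the Chebyshev equations say that $\zeta_i=\sin(\pi m_i/l)$ for integers $0\le m_i\le l/2$. The bounds on $l\zeta_0$ say exactly that $m_0=1$. Therefore $a_i=\sin(\pi m_i/l)/\sin(\pi/l)$. Elementary bounds on the sine give
$$m_i/2\le a_i\le m_i,\qquad m_i-a_i\le2m_i^3/l^2 .$$
When $a_i\le2\nu$ for all $i$, we have $m_i\le4\nu$. Then (5) yields
$$\max\bigl\{|\Pi(a)-\Pi(m)|,\ |Q(a)-Q(m)|\bigr\}\le\frac{128H\nu^{g+3}}{l^2}<\frac16 . \tag{8}$$

If $Q$ has no zero, then (7) is solvable for every $l>l_0$. Indeed, choose $m$ so that $\Pi(m)$ is an integer nearest to $\nu=l^{1/(g+3)}$. Then $m_i\le2\nu\le l/2$ and $Q(m)\ge1$, and (8) gives the last two inequalities of (7).

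If $Q$ has a zero, choose a zero $m^\star$ with $l=\Pi(m^\star)^{g+3}>l_0$. By (8), a solution of (7) for this $l$ would satisfy $|\Pi(m)-\Pi(m^\star)|<1$. Then $m=m^\star$ and $Q(a)<1/6$, which is impossible. So (7) is unsolvable for this $l$.

Now write each of $\nu,a_1,\dots,a_r$ as $l$ times a variable in $[0,1]$. Replace every polynomial inequality $\Phi\ge0$ in (7) by an equation $\Phi=\kappa l^g\chi$, with a new variable $\chi\in[0,1]$. The constant $\kappa$ is chosen so that $|\Phi|\le\kappa l^g$ on the cube for all $l\ge1$.

Let $p$ collect all these variables. Let $u_l(p)$ be $l-l_0$ times the sum of the squared residuals of the equations. This sequence is recurrent. It is positive on the whole cube for some $l$ exactly when $Q$ has a zero.

Apply Lemmas 11 and 12 with $\delta=1$ and $\tau=0$. Levels $1$ and $\infty$ fail. By (4), level $j+2$ holds on the whole box exactly when $v_j>0$ on the whole cube. Hence the GQC holds uniformly if and only if $Q$ has a zero.

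A computable bound on the least level would reduce this question to finitely many decidable ones. So no such bound exists. ∎

## VI. Example

For $k=3$ and $q=0.6$, Lemma 5 gives
$$F=\begin{bmatrix}0&-0.6&0.36&0.432&0.648\\0&0&0.6&0.36&0.432\\0&0&0&-0.6&-0.36\\0&0&0&0&-0.6\\0&0&0&0&0\end{bmatrix}.$$
In $F+F^2$, everything cancels except the superdiagonal, so $\|S_3(F)\|=0.6$. The non-zero entries of $F^3$ are $0.216$, $0.216$ and $0.3888$. Problem (3) with $A=F$ therefore fulfills level 3 for every $c>0$ with $\min_ic_i>0.6\max_ic_i$.

Levels 1, 2 and 4 fail, because $F_{12}$, $[F^2]_{13}$ and $[F^4]_{15}$ are negative. For $j\ge5$, including $j=\infty$, the first row of $S_j(F)$ is
$$(0,\ -0.6,\ 0,\ 0.216,\ 0.2592),$$
with absolute sum $1.0752>1$. No other level applies to these five constraints, whatever the objective.

## VII. Conclusions and future work

The ratio $1/2$ separates two regimes of the GQC. Below it, high levels are exponentially close to level $\infty$ in every dimension, and Theorem 4 gives the exact rate and leading constant. Above it, each sufficiently high level certifies problems that all other levels miss for every objective.

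Three questions remain.

- We have no upper bound on $\Gamma_k(q)$ for $q\ge1/2$ and $k\ge3$. The asymptotic gain at $q=1/2$ is of particular interest.
- Proposition 9 keeps the pairing between variables and constraints. Its extension to other pairings is open.
- The proof in [1] uses (c) and (d) only to make the Lagrange multipliers positive, and this positivity is decidable for polynomial data. In view of Theorem 10, wider conditions that can be checked may be better sought through the multipliers than through further levels.
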